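# A Short Analysis of a Divide and Conquer Algorithm for Partitioning Rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rectangle $R$ is to be cut into rectangles of prescribed areas $A_1,\dots,A_n$ with the least possible total perimeter. Mohammadi and Behroozi gave a divide and conquer algorithm for this problem and derived an approximation factor of $1.203$ from a study of nine geometric configurations. We give a short, self-contained proof of the same factor for the same algorithm. All badly shaped pieces turn out to lie in one thin rectangle. If at most three pieces lie outside it, every competing partition pays a comparable price. If at least four do, their savings cover its cost. The numerical part of the proof uses only a few values of concave functions of one variable.

**Index Terms:** Approximation algorithms; soft rectangle packing; Huffman trees; treemaps.

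## 1 Introduction

Dividing a rectangle into nearly square pieces of given sizes is a basic task in floorplanning [1], in drawing treemaps [2], and in distributing a matrix among processors of different speeds [3]. A square has the least perimeter among rectangles of its area, so the total perimeter of the pieces is a natural measure of quality.

The input is a rectangle $R$ and a list $L=\{A_1,\dots,A_n\}$ of positive numbers with sum $\operatorname{Area}(R)$. All rectangles are axis-parallel. Following [4], for a rectangle $Q$ with sides $u\le v$ we write
$$\operatorname{Perim}(Q)=u+v,\qquad \operatorname{AR}(Q)=v/u .$$
We seek a partition of $R$ into rectangles $R_1,\dots,R_n$ with $\operatorname{Area}(R_i)=A_i$ that minimizes $\sum_i\operatorname{Perim}(R_i)$.

Beaumont et al. [3] showed that this problem is NP-hard. The best general approximation factor we know of is the $1.203$ of Mohammadi and Behroozi [4]. The algorithm and the guarantee studied here are theirs, and our contribution is a simpler proof.

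## 2 Algorithm

Nagamochi and Abe [5] obtained a factor of $1.25$ by recursive dissection. Fügenschuh et al. [6] analyzed a variant whose factor is $2/\sqrt3$ when the areas decrease slowly. The algorithm of [4] chooses its cuts by repeatedly merging the two smallest areas. This is Huffman's rule [7], which Ji et al. [1] had also applied to soft rectangle packing.

A *block* is a sublist of $L$, and its area is the sum of its members.

> **Algorithm 1** (from [4]): $\mathsf{ApproximationDC}(R,L)$
>
> 1. If $L$ has one member, return $R$.
> 2. Put each member of $L$ in its own block. Merge the two blocks of least area, breaking ties arbitrarily, until only two blocks $L_1,L_2$ remain.
> 3. Cut $R$ parallel to a shortest side into rectangles $Q_1,Q_2$ with the areas of $L_1,L_2$.
> 4. Return $\mathsf{ApproximationDC}(Q_1,L_1)\cup\mathsf{ApproximationDC}(Q_2,L_2)$.

### 2.1 Analysis of Approximate Divide and Conquer

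We keep three ideas from [5] and [4]: aspect ratio $3$ costs a factor of $2/\sqrt3$; a new thin rectangle appears only beside one dominant piece; and its cost can be charged to nearby pieces. Two further tools replace most of the case analysis of [4]. They are a linear bound for everything inside a thin rectangle (Corollary 4) and a restriction on all competing partitions (Lemma 6). No result of the earlier papers is assumed.

#### 2.1.1 Critical Characteristics

The rectangles on which the algorithm is called are the *nodes* of a binary tree with root $R$. Its leaves $R_1,\dots,R_n$ are the *pieces*. We identify each node with its block.

A *run* on a list merges two smallest blocks repeatedly until one block remains. Although the algorithm merges afresh in every call, its tree is the merge tree of a single run on $L$. Indeed, the merges of the first call that take place inside $L_j$ form a run on $L_j$. All runs on $L_j$ pass through the same multisets of areas, whatever the ties. So these merges can be replaced, step for step, by the run that inductively gives the subtree of $Q_j$. We fix such a run on $L$.

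The first lemma is a form of the familiar monotonicity of Huffman's procedure.

**Lemma 1.** *Suppose a step of the run merges blocks of areas $a$ and $b$ with $a>2b$. Just before this step, every block other than the one of area $b$ is a single piece of area at least $a$.*

*Proof.* These blocks have area at least $a$ by the merging rule. If an earlier step merged areas $u\le v$, then all blocks have had area at least $v$ ever since. Hence $v\le b$, and the block formed in that step has area $u+v\le 2b<a$. ∎

Let $h$ be the short side of $R$.

**Definition 2.** A node is *fat* if its aspect ratio is at most $3$, and *full* if its short side equals $h$. A *sliver* is a node that is neither fat nor full, while each of its proper ancestors is fat or full.

Each child has a side equal to the short side of its parent, namely the cut. It follows that a node that is not full has both sides at most $h$. To see this, note that it lies in a non-full child of a full node, and such a child has long side $h$.

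**Lemma 3.** *Let $Z$ be a sliver with long side $\ell$ and short side $\delta$. Let $T$ be its parent and $X$ its sibling, and put $x=\operatorname{Area}(X)$. Then:*

*(i) The short side of $T$ is $\ell$, so $\ell\le h$. The sides of $X$ are $\ell$ and some $m\ge \ell-\delta>2\ell/3$.*

*(ii) Just before $X$ and $Z$ are merged, every block other than $Z$ is a single piece of area at least $x$. In particular, $X$ is a piece.*

*(iii) There is no other sliver, and every node not contained in $Z$ is fat or full.*

*Proof.* (i) The short side of $T$ is $\delta$ or $\ell$. If it were $\delta$, then $T$ would be neither fat nor full. So $T$ has sides $\ell\le m+\delta$, and $\delta<\ell/3$ because $Z$ is not fat.

(ii) We have $x=\ell m>2\ell\delta=2\operatorname{Area}(Z)$, so Lemma 1 applies.

(iii) By definition, two distinct slivers cannot be nested, so they would have disjoint interiors. By (ii), each would then have larger area than the other. Finally, every node that is neither fat nor full is contained in a sliver. ∎

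For a rectangle $Q$ with sides $u\le v$, define its *overlength* as
$$e(Q)=\max\{0,\,v-3u\}.$$

**Corollary 4.** *Let $Q$ be a node with short side $u$. The pieces in $Q$ with short side $u$ have total overlength at most $e(Q)$. The other pieces in $Q$ have total overlength at most $u$.*

*Proof.* We use induction on the number of pieces. The subtree of $Q$ is itself an execution of the algorithm, so we may take $Q=R$ and $u=h$. By comparing areas, the long sides of the full pieces add up to at most the long side of $R$. This gives the first claim. Any other piece with positive overlength lies in the sliver $Z$. By induction, the pieces in $Z$ have total overlength at most $e(Z)+\delta=\ell-2\delta\le h$. ∎

#### 2.1.2 Lower Bound

Fix an optimal partition $R_1^*,\dots,R_n^*$, and let $s_i$ be the short side of $R_i^*$. Write
$$p_i=\operatorname{Perim}(R_i),\quad p_i^*=\operatorname{Perim}(R_i^*),\quad \mathrm{ALG}=\sum_i p_i,\quad \mathrm{OPT}=\sum_i p_i^* .$$
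Since $R_i^*$ fits in $R$, we have $s_i\le r_i$, where $r_i=\min\{h,\sqrt{A_i}\}$. Put
$$\mathrm{LB}_i=r_i+A_i/r_i .$$
Then $\mathrm{LB}_i\ge2\sqrt{A_i}$, and $\mathrm{LB}_i=p_i$ whenever $R_i$ is full. The latter is the simplest instance of the forced rectangles of [5].

**Lemma 5.** *(i) For every $i$, we have $p_i^*-\mathrm{LB}_i\ge\max\{0,\,(2\sqrt2-2)r_i-s_i\}$.*

*(ii) If $n\ge2$, then $\mathrm{OPT}\ge3h$.*

*Proof.* (i) Dropping the index and using $s\le r\le\sqrt A$, we get
$$p^*-\mathrm{LB}=(r-s)\Big(\frac{A}{rs}-1\Big)\ge\frac{(r-s)^2}{s}=\Big(\frac{r^2}{s}+2s\Big)-2r-s .$$
This is nonnegative, and the last bracket is at least $2\sqrt2\,r$.

(ii) If no $R_i^*$ spans the width of $R$, every horizontal line through $R$ meets at least two of them, so their heights sum to at least $2h$. Otherwise every vertical line through $R$ meets at least two, so their widths sum to at least $2h$. In both cases the other sum is at least $h$. ∎

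The bounds $\mathrm{LB}_i$ alone are not enough. On a $2\times1$ rectangle with areas $1-t,\,1-t,\,2t$ and $t\to0$, we have $\mathrm{ALG}=5$ while $\sum_i\mathrm{LB}_i\to4$. The missing fact is that enclosing a tiny hole takes four large rectangles, arranged as a pinwheel. The same phenomenon appears in the work of Akopyan and Segal-Halevi [8] on holes in maximal arrangements. We need the following form of it.

**Lemma 6.** *Let $R$ contain one, two or three non-overlapping rectangles, called obstacles, all of whose sides are at least $s$. Let $M\subseteq R$ be a rectangle that is maximal, under inclusion, among those overlapping no obstacle. Then $M$ has a side of length at least $s$.*

*Proof.* By maximality, each side of $M$ lies on the boundary of $R$ or shares a segment with an obstacle. No obstacle shares segments with two sides of $M$. So some side of $M$, say the bottom, lies on the boundary of $R$.

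Suppose the width and height of $M$ are both less than $s$. As $R$ has height at least $s$, the top of $M$ shares a segment with an obstacle $K$. Since $K$ is wider than $M$, it extends past a top corner of $M$, say the left one. The left side of $M$ is then not on the boundary of $R$, so it shares a segment with another obstacle $K'$. This obstacle is taller than $M$ and cannot extend below $M$, so it extends above the same corner. Thus $K$ and $K'$ overlap, a contradiction. ∎

#### 2.1.3 Upper Bound

Let $\kappa=2/\sqrt3$. A fat piece has $p_i\le(\sqrt3+1/\sqrt3)\sqrt{A_i}=2\kappa\sqrt{A_i}$. Hence every fat or full piece has nonnegative *slack*
$$\sigma(R_i)=\kappa\,\mathrm{LB}_i-p_i .$$

**Case I (there is no sliver).** Every piece is fat or full, so $\mathrm{ALG}\le\kappa\,\mathrm{OPT}<1.155\,\mathrm{OPT}$.

**Case II (there is a sliver).** From here on we use the notation of Lemma 3. Call the pieces in $Z$ *small* and the others *large*, and let $k\ge1$ be the number of large pieces. Every large piece is fat or full and has area at least $x$. Put
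$$E=\sum_{R_i\text{ small}}(p_i-\kappa p_i^*),\qquad s=\min_{R_i\text{ large}}s_i .$$

**Lemma 7.** *We have $E\le\ell-2\delta$. If $k\le3$, we also have $E\le\max\{\ell/3,\ \ell-s\}$.*

*Proof.* A piece $R_i$ with short side $u$ and overlength $e$ satisfies
$$p_i-\kappa p_i^*\le(1-u/s_i)\,e. \tag{1}$$
If $e=0$, this holds because the piece is fat. Otherwise $p_i=4u+e$ and $A_i=3u^2+ue$, and (1) follows from
$$\kappa p_i^*=\kappa\Big(s_i+\frac{3u^2}{s_i}\Big)+\kappa\,\frac{ue}{s_i}\ge4u+\frac{ue}{s_i}.$$
The right side of (1) is at most $e$. Corollary 4 applied to $Z$ therefore gives $E\le(\ell-3\delta)+\delta$.

Now let $k\le3$, and take as obstacles the optimal counterparts of the large pieces. They leave an area of $\ell\delta$ uncovered. By Lemma 6, the counterpart $R_i^*$ of any small piece lies in a rectangle that has area at most $\ell\delta$ and a side at least $s$. Hence $s_i\le\ell\delta/s$.

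Put $\mu=\max\{1/3,\,1-s/\ell\}$. For the small pieces with $u=\delta$, the factor $1-u/s_i$ in (1) is at most $\mu$. Corollary 4 now gives $E\le\mu(\ell-3\delta)+\delta\le\mu\ell$. ∎

#### 2.1.4 Analysis of the Approximation Factor

It remains to finish Case II. Let $\varepsilon=1.203-\kappa>0.04829$, and define the *savings*
$$S=\varepsilon\,\mathrm{OPT}+\sum_{R_i\text{ large}}\sigma(R_i)+\kappa\sum_{R_i\text{ large}}(p_i^*-\mathrm{LB}_i).$$
Every term of $S$ is nonnegative, and
$$1.203\,\mathrm{OPT}-\mathrm{ALG}=S-E .$$
So we must show that $S\ge E$.

We use two estimates of slack. A full piece $Q$ has
$$\sigma(Q)=(\kappa-1)\operatorname{Perim}(Q)\ge0.309\sqrt{\operatorname{Area}(Q)}. \tag{2}$$
A piece $Q$ with sides $u$ and $\rho u$ has
$$\sigma(Q)\ge u\,g(\rho),\qquad\text{where } g(\rho)=2\kappa\sqrt\rho-1-\rho. \tag{3}$$
The function $g$ is concave, with
$$g(2/3)>0.218,\qquad g(1)>0.309,\qquad g(2)>0.265,\qquad g(3)=0 .$$

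**Case 1 ($k\le3$).** Lemma 5(ii) gives $\varepsilon\,\mathrm{OPT}\ge0.144h$. We first check that
$$0.144h+\sigma(X)\ge\ell/3. \tag{4}$$
If $X$ is full, this follows from (2) and $\sqrt x\ge h\ge\ell$. Otherwise $h\ge\max\{\ell,m\}$ and $\rho=m/\ell\in[2/3,3]$. The left side of (4) is then at least $\ell$ times
$$0.144\max\{1,\rho\}+g(\rho).$$
This function is concave on $[2/3,1]$ and on $[1,3]$, and it exceeds $0.36$ at $\rho=2/3,\,1,\,3$. This proves (4).

Next take a large piece $R_j$ with $s_j=s$. Since $h\ge\ell$ and $A_j\ge\ell m\ge2\ell^2/3$, we have
$$(2\sqrt2-2)\,r_j\ge(2\sqrt2-2)\sqrt{2/3}\;\ell>2\ell/3 .$$
By (4), Lemma 5(i) and Lemma 7,
$$S\ge\ell/3+\max\{0,\ 2\ell/3-s\}\ge E .$$

**Case 2 ($k\ge4$).** Put $\lambda=\ell-2\delta$, so that $E\le\lambda\le\min\{\ell,m\}\le\sqrt x$. We have
$$\sigma(X)+0.426\sqrt x\ge0.735\,\lambda .$$
If $X$ is full, this follows from (2). If $X$ is fat, it follows from (3) with $u=\min\{\ell,m\}$, because the concave function $g(\rho)+0.426\sqrt\rho$ exceeds $0.735$ at $\rho=1$ and $\rho=3$. To get $S\ge\lambda$, it is therefore enough to prove
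$$\varepsilon\,\mathrm{OPT}+\sum_{Q\text{ large},\ Q\ne X}\sigma(Q)\ \ge\ 0.426\sqrt x+0.265\,\lambda. \tag{5}$$

**Case 2.1 (two large pieces are siblings).** Call them $Y_1,Y_2$, with areas $y_1\ge y_2\ge x$ and parent $W$. Neither is $X$. Since $k\ge4$, we have $\varepsilon\,\mathrm{OPT}\ge8\varepsilon\sqrt x\ge0.386\sqrt x$. The right side of (5) is at most $0.691\sqrt x$, so it suffices to show that
$$\sigma(Y_1)+\sigma(Y_2)\ge0.309\sqrt x .$$

If $W$ is not fat, it is full with long side greater than $3h$. Then $Y_1$ is full, and (2) applies.

If $W$ is fat, with sides $u$ and $\rho u$ where $1\le\rho\le3$, then
$$\operatorname{Perim}(Y_1)+\operatorname{Perim}(Y_2)=(\rho+2)u\le3\sqrt\rho\,u=3\sqrt{y_1+y_2}.$$
By Lemma 3(ii), $Y_1$ and $Y_2$ are merged after $T$ is formed. At that moment the block containing $T$ is not a single piece, so $y_1\le2y_2$ by Lemma 1. Concavity of the square root gives $\sqrt{y_1}+\sqrt{y_2}\ge(\sqrt{1/3}+\sqrt{2/3})\sqrt{y_1+y_2}$. Hence
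$$\sigma(Y_1)+\sigma(Y_2)\ge\Big(\tfrac43(1+\sqrt2)-3\Big)\sqrt{y_1+y_2}\ge\frac{8-5\sqrt2}{3}\sqrt x>0.309\sqrt x .$$

**Case 2.2 (no two large pieces are siblings).** By Lemma 3(ii), every merge after the formation of $T$ adds one large piece to the block containing $T$. The first adds a piece $Y$ and creates a node $W$ of area at least $2x$. In the next merge $W$ is one of the two smallest blocks. Since $k\ge4$, some large piece takes no part in that merge, and so has area at least $2x$. Consequently
$$\varepsilon\,\mathrm{OPT}\ge\varepsilon\,(6+2\sqrt2)\sqrt x\ge0.426\sqrt x ,$$
and it remains to show that $\sigma(Y)\ge0.265\,\lambda$.

If $Y$ is full, this follows from (2). Otherwise $Y$ is fat, with sides $u\le v$. By concavity, $g(\rho)\ge0.265\min\{1,\,3-\rho\}$ on $[1,3]$, so (3) gives
$$\sigma(Y)\ge0.265\min\{u,\ 3u-v\}.$$
Let $d$ be the short side of $W$. Then $T$ has sides $d,a$ and $Y$ has sides $d,b$, where $d\le a+b$ and $\min\{a,d\}=\ell$.

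- Suppose $b\ge d$. Then $W$ has the same short side as $Y$, so it is not full and must be fat. Thus $u=d\ge\ell$ and $3u-v=3d-b\ge a\ge\ell$.
- Suppose $b<d$. From $bd\ge x=ad-\ell\delta\ge(a-\delta)d$ we get $u=b\ge a-\delta\ge\lambda$. Also $3u-v=3b-d\ge2b-a\ge a-2\delta\ge\lambda$.

Either way $\sigma(Y)\ge0.265\,\lambda$, which proves (5).

Thus $S\ge E$ in every case, and we have proved the theorem of Mohammadi and Behroozi.

**Theorem 8.** *For every rectangle $R$ and all positive areas $A_1,\dots,A_n$ with sum $\operatorname{Area}(R)$, and however ties are broken, Algorithm 1 partitions $R$ into rectangles of these areas whose total perimeter is at most $1.203$ times the minimum.*

## 3 Conclusion

Merging the two smallest areas confines all badly shaped pieces to one sliver. Their excess cost is less than its length, and it is covered either by the pinwheel obstruction or by the savings on four large pieces. We do not claim that $1.203$ is the exact worst-case ratio of the algorithm. The constant is nearly exhausted only in Case 2, which uses no lower bound beyond the numbers $\mathrm{LB}_i$, so that case is the natural place to look for a better guarantee.

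## References

[1] P. Ji, K. He, Y. Jin, H. Lan, and C. Li, "An iterative merging algorithm for soft rectangle packing and its extension for application of fixed-outline floorplanning of soft modules," *Computers & Operations Research*, vol. 86, 2017.

[2] M. Bruls, K. Huizing, and J. J. van Wijk, "Squarified treemaps," in *Data Visualization 2000*, Springer, 2000.

[3] O. Beaumont, V. Boudet, F. Rastello, and Y. Robert, "Matrix multiplication on heterogeneous platforms," *IEEE Transactions on Parallel and Distributed Systems*, vol. 12, 2001.

[4] R. Mohammadi and M. Behroozi, "A divide and conquer approximation algorithm for partitioning rectangles," arXiv:2308.16899, 2023.

[5] H. Nagamochi and Y. Abe, "An approximation algorithm for dissecting a rectangle into rectangles with specified areas," *Discrete Applied Mathematics*, vol. 155, 2007.

[6] A. Fügenschuh, K. Junosza-Szaniawski, and Z. Lonc, "Exact and approximation algorithms for a soft rectangle packing problem," *Optimization*, vol. 63, 2014.

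[7] D. A. Huffman, "A method for the construction of minimum-redundancy codes," *Proceedings of the IRE*, vol. 40, 1952.

[8] A. Akopyan and E. Segal-Halevi, "Counting blanks in polygonal arrangements," *SIAM Journal on Discrete Mathematics*, vol. 32, 2018; arXiv:1604.00960.
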